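# Sub-Gaussian Subset Sums of Nearly Linear Size for Robust Data Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning by moment matching is a subset sum problem, and its advertised $O(1/k)$ rate hides constants that grow with the dimension. We study this problem for $n\ge k\log^2k$ independent samples from any law on $\mathbb R^d$ that is sub-Gaussian relative to its covariance $\Sigma$. We assume no density and no independence of coordinates. Once $k\gtrsim d\log^2(2d)$, any fixed target within a small constant Mahalanobis distance of the mean is matched, with probability $0.99$, by a $k$-subset to accuracy $O(\sqrt{\operatorname{tr}\Sigma}\,\log^2k/k)$. For integer data satisfying a Fourier spanning condition, integer target sums are hit **exactly** at nearly linear $k$. As an application, we determine up to logarithms the minimax error of the selected mean when a known fraction $\psi<1/2$ of the data is **arbitrarily corrupted** and $(1-2\psi)n\ge k^4$. The results are information-theoretic: the selector uses exhaustive search.

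## 1 Background

Moment matching prunes a dataset by keeping $k$ samples whose mean, in some embedding, is close to a target. Acharya, Dhillon and Sanghavi (2024) use the geometric median (GM) as the target, so that outliers cannot move it far, and approach it by herding (Chen et al., 2010); see also Acharya et al. (2025). The appeal is an error of order $1/k$, against $1/\sqrt k$ for uniform sampling.

**Rate vs Dimension:** The constant in that analysis is a bound on all samples, corrupted ones included, divided by an interior margin of their convex hull. Such margins vanish in infinite dimension (Bach et al., 2012). For isotropic data in $\mathbb R^d$, uniform sampling has error $\sqrt{d/k}$, and vector balancing gives $\tilde O(d/k)$ (Harvey and Samadi, 2014). If $k$ chosen samples were worth $k^2$ random ones, the error would be $\sqrt d/k$. We ask whether such subsets exist, how large $k$ must be, and whether an adversary can destroy them.

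**Definition 1 ($\psi$-corrupted sample).** Let $X_1,\dots,X_n$ be independent with law $P$, and let $\psi\in[0,\frac12)$. After seeing the sample, an adversary replaces at most $\psi n$ of its points by vectors of its choice.

**Definition 2 ($L$-sub-Gaussian law).** A law $P$ on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma\succ0$ is $L$-sub-Gaussian if
$$\mathbb E e^{\langle v,X-\mu\rangle}\le e^{L^2v^\top\Sigma v/2}\qquad\text{for all }v.$$

This class contains discrete laws, multimodal mixtures and laws with strongly dependent coordinates. We show that throughout the class, the rate $\sqrt{\operatorname{tr}\Sigma}/k$ is attained up to logarithms as soon as $k$ is nearly linear in $d$. In a large enough sample, good subsets also survive the adversarial deletion of a small constant fraction of the points.

## 2 Subset Sums and Robust Matching

Write $\mu^S$ for the mean of the samples indexed by $S$, and $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\Sigma$. Put
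$$T(D)=\sum_{j>D}\lambda_j,\qquad \mathcal E(k,D)=\frac{\sqrt{\operatorname{tr}\Sigma}\,\log^2k}{k}+\sqrt{\frac{T(D)}k}.$$
Throughout, $k\ge3$ and $\delta\in(0,1)$. Positive constants $c,C$ depend only on $L$ and $\delta$.

Our **key** observation is that $\tilde O(d)$ samples can act as an **absorber**. Given a typical point that is *not* in the dataset, we can replace it by a point that is, and re-select inside the absorber so that the total sum does not change. This exchange preserves the distribution of the absorber, so it can be repeated indefinitely. We can therefore solve the matching problem with imaginary points drawn from $P$, and then exchange all of them for real ones.

**Theorem 1 (Approximate subset sums).** *Let $X_1,\dots,X_n$ be independent with an $L$-sub-Gaussian law, where $n\ge k\log^2k$. Let $D=\lfloor ck\log(n/k)/\log^2k\rfloor$, and fix $z$ with $|\Sigma^{-1/2}(z-\mu)|\le c$. With probability at least $1-\delta$, some $k$-subset $S$ satisfies*
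$$|\mu^S-z|\le C\,\mathcal E(k,D).$$

The term $T(D)$ vanishes when $k\ge Cd\log^2(2d)$. The theorem also gives a discrepancy bound.

**Corollary 1.** *Let $X_1,\dots,X_n$ be independent with a centered $L$-sub-Gaussian law, where $n\ge3$ and $n\ge Cd\log^4n$. With probability at least $1-\delta$, there are signs $\varepsilon_i\in\{\pm1\}$ with $|\sum_i\varepsilon_iX_i|\le C\sqrt{\operatorname{tr}\Sigma}\,\log^2n$.*

For quantized data we can remove the error altogether. Call a law on $\mathbb Z^d$ **$\kappa$-spanning**, for $\kappa\in(0,1]$, if for all $\xi\in\mathbb R^d$,
$$1-|\mathbb Ee^{i\langle\xi,X\rangle}|^2\ge\kappa\min\{1,\|\xi\|_*^2\},\qquad \|\xi\|_*^2:=\min_{\xi'\in\xi+2\pi\mathbb Z^d}\xi'^\top\Sigma\xi'. \tag{1}$$
For example, add a uniform vector in $\{0,1\}^d$ to any independent integer vector with bounded sub-Gaussian norm. The sum has $L$ and $1/\kappa$ bounded independently of $d$.

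**Theorem 2 (Exact subset sums).** *Let $X_1,\dots,X_n$ be independent with an $L$-sub-Gaussian, $\kappa$-spanning law on $\mathbb Z^d$. Suppose that*
$$n\ge k\log^2k,\qquad k\ge C\kappa^{-1}d\,\log^5k\,\log(k+\operatorname{tr}\Sigma).$$
*Fix $y\in\mathbb Z^d$ with $|\Sigma^{-1/2}(y/k-\mu)|\le c$. With probability at least $1-\delta$, some $k$-subset $S$ satisfies $\sum_{i\in S}X_i=y$.*

For corrupted data we keep the matching objective of Acharya et al. (2024), but solve it exactly. As its target we use a directional trimmed mean, in the spirit of Lugosi and Mendelson (2021).

> **Algorithm 1: Trimmed Mean Matching**
>
> **Input:** a $\psi$-corrupted sample, $\psi$ and $k$. Set $f=\lfloor\psi n\rfloor$.
>
> **Target:** for a unit vector $v$, let $t(v)$ be the average of the projections on $v$ after discarding the $f$ largest and the $f$ smallest. Choose $\hat\mu\in\arg\min_z\sup_{|v|=1}|\langle v,z\rangle-t(v)|$.
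>
> **Return:** $S\in\arg\min_{|S|=k}|\mu^S-\hat\mu|$.

Let $\omega(\psi)=\psi\sqrt{\log\frac1{\psi(1-2\psi)}}$, with $\omega(0)=0$.

**Theorem 3 (Robust pruning).** *Assume $(1-2\psi)n\ge k^4$.*

*(a) Let $D=\lfloor ck\log n/\log^2k\rfloor$ if $\psi\le c$, and $D=k$ otherwise. For every $L$-sub-Gaussian law, with probability at least $1-\delta$ and against every adversary, Algorithm 1 satisfies*
$$|\mu^S-\mu|\le C\Big(\omega(\psi)\sqrt{\lambda_1}+\mathcal E(k,D)\Big).$$

*(b) There are absolute constants $L_0,c_0>0$ with the following property. For every $\Sigma$ and every selection rule, there are an $L_0$-sub-Gaussian law with covariance $\Sigma$ and an adversary such that, with probability at least $1/3$,*
$$|\mu^S-\mu|\ge c_0\bigg(\omega(\psi)\sqrt{\lambda_1}+\frac{\sqrt{\operatorname{tr}\Sigma}}k+\sqrt{\frac{T(\lceil32k\log n\rceil)}k}\bigg).$$

The three terms have separate causes. The first is the price of corruption. The second comes from the spacing of a lattice on which the data may lie. The third arises because a subset carries only about $k\log n$ bits, and so can control only that many directions.

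For $\Sigma=I$ and $k\le d/(70\log n)$, no rule improves on $\sqrt{d/k}$ in the worst case by more than a constant factor. For $k\ge Cd\log(2d)$, the minimax error is $\omega(\psi)+\sqrt d/k$ up to a factor $O(\log^2k)$. Given enough data, $\tilde O(d+\sqrt d/\psi)$ selected samples thus reach the corruption floor. The rates $d/k$ and $\sqrt{d/k}$ need about $d/\psi$ and $d/\psi^2$ samples.

For $\psi\le c$, the proof also shows that exact matching to any data-dependent target $z$, including the GM, has error at most $2|z-\mu|+C\mathcal E(k,D)$.

Boundedness cannot replace Definition 2. If $X$ is uniform on the standard basis and $k/d$ is a half-integer, every $k$-subset has error at least $\sqrt d/(2k)$, although $\operatorname{tr}\Sigma<1$.

### 2.1 Comparison with Earlier Results

**Random subset sums:** Lueker (1998) treated dimension one. For Gaussian vectors, Becchetti et al. (2022) match all targets in a cube simultaneously with about $d^3$ samples, and Turner et al. (2020) determine the discrepancy for $n\gg d$. These results reach much finer accuracy than Theorem 1, which Theorem 3(b) rules out for our class.

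For exact sums, the Fourier method of Kuperberg et al. (2017), Hoberg and Rothvoss (2019) and Franks and Saks (2020) needs a number of vectors at least quadratic in $d$. Condition (1) is modeled on the spanningness of Franks and Saks. Altschuler and Niles-Weed (2022) reach $d\log d$ for independent Bernoulli entries. Theorems 1 and 2 reach nearly linear size without independent coordinates.

**Proof ingredients:** The idea of absorption is due to Rödl et al. (2006). Our exchange step resamples from a posterior, as in the proof of the spread lemma by Mossel et al. (2022). We handle deletions by the conditioning argument of Raghavendra and Tan (2012), which Blanc and Valiant (2025) applied to adaptive adversaries. The corruption term in Theorem 3 is known from robust mean estimation (Lugosi and Mendelson, 2021; Chen et al., 2024).

We also need an auxiliary Gaussian coupling (Lemma 1). The published bounds we know either lose a factor of about $\sqrt d$ on our class (Zhai, 2018; Bonis, 2020; Fang et al., 2026) or need more structure, such as a Poincaré inequality (Courtade et al., 2019). We therefore prove it. The proof uses score projections as in Johnson and Barron (2004) and Gaussian replacement as in Zhai (2018).

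## 3 Conclusion

For sub-Gaussian data, $k$ well-chosen samples approximate the mean as well as about $k^2$ random ones, up to logarithms, once $k$ is nearly linear in the dimension. Corruption adds only the error that it already forces on estimation.

We do not know how to find these subsets in polynomial time, and the logarithmic gaps remain open. Our guarantee concerns the selected mean, so the subset itself may contain corrupted points.

## References

- Acharya, Dhillon, Sanghavi (2024). Geometric median (GM) matching for robust data pruning. arXiv:2406.17188.
- Acharya, Sanghavi, Dimakis, Dhillon (2025). Geometric median matching for robust k-subset selection from noisy data. arXiv:2504.00564.
- Altschuler, Niles-Weed (2022). The discrepancy of random rectangular matrices. arXiv:2101.04036.
- Bach, Lacoste-Julien, Obozinski (2012). On the equivalence between herding and conditional gradient algorithms. ICML.
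- Becchetti et al. (2022). On the multidimensional random subset sum problem. arXiv:2207.13944.
- Blanc, Valiant (2025). Adaptive and oblivious statistical adversaries are equivalent. STOC.
- Bonis (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. Probab. Theory Related Fields.
- Chen, Sridharan, Steurer (2024). Outlier-robust mean estimation near the breakdown point via sum-of-squares. arXiv:2411.14305.
- Chen, Welling, Smola (2010). Super-samples from kernel herding. UAI.
- Courtade, Fathi, Pananjady (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. Ann. Inst. H. Poincaré Probab. Statist.
- Fang, Su, Wang, Wang (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.
- Franks, Saks (2020). On the discrepancy of random matrices with many columns. arXiv:1807.04318.
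- Harvey, Samadi (2014). Near-optimal herding. COLT.
- Hoberg, Rothvoss (2019). A Fourier-analytic approach for the discrepancy of random set systems. SODA.
- Hsu, Kakade, Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab.
- Johnson, Barron (2004). Fisher information inequalities and the central limit theorem. Probab. Theory Related Fields.
- Kuperberg, Lovett, Peled (2017). Probabilistic existence of regular combinatorial structures. Geom. Funct. Anal.
- Laurent, Massart (2000). Adaptive estimation of a quadratic functional by model selection. Ann. Statist.
- Lueker (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Structures Algorithms.
- Lugosi, Mendelson (2021). Robust multivariate mean estimation: the optimality of trimmed mean. arXiv:1907.11391.
- Mossel, Niles-Weed, Sun, Zadik (2022). A second moment proof of the spread lemma. Preprint.
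- Raghavendra, Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA.
- Rödl, Ruciński, Szemerédi (2006). A Dirac-type theorem for 3-uniform hypergraphs. Combin. Probab. Comput.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. Geom. Funct. Anal.
- Turner, Meka, Rigollet (2020). Balancing Gaussian vectors in high dimension. arXiv:1910.13972.
- Zhai (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. arXiv:1602.05565.

# Supplementary Material

## 4 Complete Proofs

*Isotropic* means centered with identity covariance. We write $|x|_\Lambda^2=x^\top\Lambda x$ and $\|V\|_2^2=\mathbb E|V|^2$. Logarithms are natural.

### 4.1 Intermediate Lemmas

The first lemma will let sums of imaginary points cancel one another.

**Lemma 1 (Gaussian coupling).** *Let $S_k$ be a sum of $k$ independent copies of an isotropic $L$-sub-Gaussian vector $Z\in\mathbb R^d$, and let $\Lambda\succeq0$. There is a coupling with $G\sim N(0,kI)$ such that $\mathbb E|S_k-G|_\Lambda^2\le C\log^4(2k)\operatorname{tr}\Lambda$.*

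*Proof.* Let $(B_u)$ be an independent standard Brownian motion in $\mathbb R^d$. The Donsker–Varadhan inequality, applied to linear functions, gives for any random variable $U$
$$\|\mathbb E[Z\mid U]\|_2^2\le2L^2I(Z;U). \tag{2}$$

*Step 1: information decay.* Let $u_j=4L^22^j$. Form a Markov chain $Z^0,Y^0,Z^1,Y^1,\dots$ as follows. The vector $Z^0$ has the law of $Z$, and $Y^j$ is $Z^j$ plus independent $N(0,u_jI)$ noise. Then $Z^{j+1}$ is drawn afresh from the law of $Z^j$ given $Y^j$. Every $Z^j$ has the law of $Z$. Put $I_j=I(Z^0;Y^j)$.

Given $Z^0$, the log-density of $Y^j$ relative to $N(0,u_jI)$ has gradient $\mathbb E[Z^j\mid Z^0,Y^j]/u_j$. For $j\ge1$, the Gaussian logarithmic Sobolev inequality, (2) and the chain rule yield
$$I_j\le\frac{\|\mathbb E[Z^j\mid Z^0,Y^j]\|_2^2}{2u_j}\le\frac{L^2}{u_j}\Big(I_{j-1}+\frac d{2u_j}\Big).$$
Since $I_0\le d/(2u_0)$, induction gives $I_j\le2L^2d/u_j^2$.

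Define $f_0(z)=z$ and
$$g_j(y)=\mathbb E[f_j(Z)\mid Z+B_{u_j}=y],\qquad f_{j+1}(z)=\mathbb Eg_j(z+B_{u_j}).$$
Then $g_j(Y^j)=\mathbb E[Z^0\mid Y^j]$, so (2) gives
$$\|g_j(Z+B_{u_j})\|_2\le2L^2\sqrt d/u_j. \tag{3}$$

*Step 2: a substitute for $Z$.* For $u\ge1$ we construct $\zeta=\zeta(Z,B_u)$ and a deterministic matrix $M$ such that
$$\mathbb E[\zeta-Z\mid Z+B_u]=0,\quad \|\zeta\|_2^2\le\frac{Cd}u,\quad \|\mathbb E[\zeta\mid B_u]-MB_u\|_2\le\frac{C\sqrt d\log(2u)}u. \tag{4}$$
If $u<u_0$, take $\zeta=Z$ and $M=0$. Otherwise let $J$ be maximal with $u_J\le u$, and set
$$\Delta_j=g_j(Z+B_{u_j})-f_{j+1}(Z),\qquad \zeta=f_{J+1}(Z)+\sum_{j=0}^J\mathbb E[\Delta_j\mid Z,B_u].$$
By the Markov property, $f_j(Z)$ and $g_j(Z+B_{u_j})$ have the same conditional mean given $Z+B_u$. Telescoping proves the first part of (4).

Conditioning a function of $B_{u_j}$ on $B_u$ multiplies the norm of its degree-$\ell$ Hermite component by $(u_j/u)^{\ell/2}$. Since $\mathbb E[\Delta_j\mid Z]=0$, it follows that
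$$\|\mathbb E[\Delta_j\mid Z,B_u]\|_2\le\sqrt{u_j/u}\,\|\Delta_j\|_2.$$
Likewise, the nonlinear part of $\mathbb E[\Delta_j\mid B_u]$ has norm at most $(u_j/u)\|\Delta_j\|_2$. Both $\Delta_j$ and $f_{j+1}(Z)$ are centered and obey the bound in (3). Summing over $j$ proves the rest of (4).

*Step 3: relative entropy.* Let $u\ge s\ge1$, with $s$ an integer, and let $Y=Z_1+\dots+Z_s+B_u$. Let $\rho=\mathbb E[B_u\mid Y]/u$, the negative score of $Y$. It satisfies $\mathbb E\rho Y^\top=I$ and $\mathbb E\rho\rho^\top\preceq I/u$.

Conditioning first on $Z_i+B_u$ and the other summands shows that $\mathbb E[Z_i\mid Y]=\mathbb E[\zeta(Z_i,B_u)\mid Y]$. Hence
$$Y=u(I+sM)\rho+e,\qquad e:=\mathbb E\Big[\sum_{i\le s}\big(\zeta(Z_i,B_u)-MB_u\big)\,\Big|\,Y\Big].$$
The summands are independent given $B_u$, so (4) gives
$$\|e\|_2^2\le Cd\Big(\frac{s^2\log^2(2u)}{u^2}+\frac su\Big).$$
Put $K=\mathbb E\,eY^\top$. Multiplying the identity for $Y$ by $Y^\top$ and taking expectations gives $u(I+sM)=(s+u)I-K$. Thus $(s+u)\rho-Y=K\rho-e$. Bessel's inequality gives $\|K\|_F^2\le(s+u)\|e\|_2^2$, and therefore
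$$\|(s+u)\rho-Y\|_2\le3\|e\|_2.$$
By de Bruijn's identity,
$$\mathrm{KL}\big(S_s+B_s\,\|\,N(0,2sI)\big)=\frac12\int_s^\infty\Big\|\rho-\frac Y{s+u}\Big\|_2^2du\le\frac{Cd\log^2(2s)}s. \tag{5}$$

*Step 4: transport.* Diagonalize $\Lambda$, with entries $a_1\ge\dots\ge a_d$ and $a_{d+1}=0$. Let $R_i$ be the relative entropy in (5) for the first $i$ coordinates, with $R_0=0$. Applying (5) in dimension $i$ gives $R_i\le Ci\log^2(2s)/s$.

Couple the coordinates successively, using Talagrand's (1996) inequality $W_2^2(\nu,N(0,\sigma^2))\le2\sigma^2\mathrm{KL}(\nu\|N(0,\sigma^2))$. Writing $W_\Lambda$ for the quadratic transport distance in $|\cdot|_\Lambda$, we get
$$W_\Lambda^2(S_s+B_s,B_{2s})\le4s\sum_ia_i(R_i-R_{i-1})=4s\sum_i(a_i-a_{i+1})R_i\le C\log^2(2s)\operatorname{tr}\Lambda.$$

Replace one summand of $S_k$ by a Gaussian, at cost at most $\sqrt{2\operatorname{tr}\Lambda}$. When $i$ summands are Gaussian, the last bound lets us replace $s=\min(i,k-i)$ more. After $O(\log(2k))$ steps all are Gaussian, and the triangle inequality completes the proof. ∎

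The next lemma needs no moment assumption. Let $P$ be any law and $g$ a measurable map into a countable abelian group. An **absorber** is an $m\times N$ array $\mathcal A=(Z_{ij})$ of independent samples from $P$, with $N\ge4$. A **state** $\tau\in[N]^m$ selects one entry from each row and has value
$$A(\tau)=\sum_{i\le m}g(Z_{i\tau_i}).$$
Let $p$ be the law of $A(\tau)$ for uniform $\tau$, given $\mathcal A$. Let $H$ be the Shannon entropy of a sum of $m+1$ independent copies of $g(Z)$, where $Z\sim P$. Call a law $Q$ **adapted** to a set $\mathcal G$ if $dQ/dP$ lies in $[\frac12,2]$ on $\mathcal G$ and vanishes elsewhere.

**Lemma 2 (Absorption).**

*(i) For $Z,Z'\sim P$ independent of each other and of $\mathcal A$,*
$$\mathbb E\big\|\sqrt{p(\cdot-g(Z))}-\sqrt{p(\cdot-g(Z'))}\big\|_{\ell^2}^2\le4H/m.$$

*(ii) There is a deterministic set $\mathcal G$ with $P(\mathcal G^c)\le8(1+H/m)/\log(N/3)$ and the following property. For every $Q$ adapted to $\mathcal G$ there is a Markov step $(\tau,x)\mapsto(\tau',x')$, depending on $\mathcal A$, which either stays put or makes a swap, such that:*

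1. *it conserves $A(\tau)+g(x)$;*
2. *given $\mathcal A$, it preserves $\mathrm{Unif}\otimes Q$;*
3. *given $(\mathcal A,\tau,x)$, the sub-probability law of $x'$ on a swap has density at most $N$ relative to $P$;*
4. *for each $x\in\mathcal G$, the swap probability, averaged over $\mathcal A$ and uniform $\tau$, is at least $1/16$.*

*Proof.* Add a row $(Z_1,\dots,Z_N)$ to form $\mathcal A^+$, and let $Y$ be the value of a uniform state of $\mathcal A^+$. The indices $\tau_i$ are independent and the rows are exchangeable. Therefore
$$I(\tau_{m+1};Y\mid\mathcal A^+)\le\frac{H(Y\mid\mathcal A^+)}{m+1}\le\frac Hm. \tag{6}$$
The left side equals the expected relative entropy of $p(\cdot-g(Z_1))$ with respect to $\frac1N\sum_jp(\cdot-g(Z_j))$. Part (i) follows from $\mathrm{KL}(a\|b)\ge\|\sqrt a-\sqrt b\|_{\ell^2}^2$ and the triangle inequality.

For (ii), define
$$\bar p(y)=\int p(y-g(x))\,P(dx),\qquad h_y(x)=\frac{p(y-g(x))}{\bar p(y)},\qquad \tilde h_y=\min(h_y,N),$$
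with $h_y=0$ if $\bar p(y)=0$. Let $\alpha=\Pr\{h_Y(Z_{\tau_{m+1}})>N\}$.

*Bounding $\alpha$.* Given $(\mathcal A^+,Y)$, the posterior probability that $\tau_{m+1}=j$ is proportional to $h_Y(Z_j)$. Given $\mathcal A$, $Y$ and the selected entry of the new row, its other entries are independent with law $P$. Their total weight has mean $N-1$, so it is at most $2N$ with probability at least $1/2$.

The true index thus has posterior mass at least $1/3$ with probability at least $\alpha/2$. For an independent uniform index, this probability is at most $3/N$. Data processing in (6) gives
$$\tfrac\alpha2\log(N/3)-\log2\le H/m. \tag{7}$$

*Choosing $\mathcal G$.* Consider the symmetric kernel
$$w(x,x')=\mathbb E_{\mathcal A}\sum_y\bar p(y)\tilde h_y(x)\tilde h_y(x').$$
We have $\int w(x,x')P(dx')\le1$ for all $x$. Since $\mathbb E\sum_y\bar p(y)\int\tilde h_y\,dP\ge1-\alpha$, Jensen's inequality gives $\iint w\,dP\,dP\ge1-2\alpha$.

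Starting from the whole space $\mathcal G_0$, define
$$\mathcal G_{i+1}=\Big\{x\in\mathcal G_i:\int_{\mathcal G_i}w(x,x')P(dx')\ge\tfrac14\Big\},\qquad\mathcal G=\bigcap_i\mathcal G_i.$$
By dominated convergence, $\int_{\mathcal G}w(x,x')P(dx')\ge1/4$ for $x\in\mathcal G$. Each removal lowers the double integral by at most half the mass removed. With $\beta=P(\mathcal G^c)$, this gives
$$1-2\alpha-\beta/2\le\iint_{\mathcal G\times\mathcal G}w\,dP\,dP\le1-\beta.$$
So $\beta\le4\alpha$, and (7) gives the stated bound.

*The Markov step.* Given $(\tau,x)$, let $y=A(\tau)+g(x)$. If $h_y(x)=0$, stay put. Otherwise swap $x$ for $x'$ according to the measure
$$\frac{\tilde h_y(x)}{2h_y(x)}\,\tilde h_y(x')\,Q(dx'),$$
and stay put with the remaining probability. Since $Q\le2P$, this measure has mass at most one and satisfies property 3. On a swap, choose $\tau'$ uniformly subject to $A(\tau')=y-g(x')$. This gives property 1.

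Under $\mathrm{Unif}\otimes Q$, the flow between two pairs with the same $y$ is
$$\frac{\tilde h_y(x)\tilde h_y(x')}{2N^{2m}\,\bar p(y)\,h_y(x)h_y(x')}\,Q(dx)Q(dx').$$
It is symmetric, which proves property 2. The averaged swap probability is $\frac12\int w(x,x')Q(dx')$, which is at least $1/16$ on $\mathcal G$. ∎

Restricting to $\mathcal G$ shifts the mean. The next lemma corrects the shift.

**Lemma 3 (Reweighting).** *There are $\beta_0,c_1,L'>0$, depending only on $L$, such that the following holds for isotropic $L$-sub-Gaussian $P$ and any $\mathcal G$ with $P(\mathcal G^c)\le\beta_0$.*

*(i) If a law $Q$ satisfies $Q\le2P$ everywhere and $Q\ge P/2$ on $\mathcal G$, then $I/4\preceq\operatorname{Cov}Q\preceq2I$ and $Q$ is $L'$-sub-Gaussian.*

*(ii) Every $\theta$ with $|\theta|\le c_1$ is the mean of a law adapted to $\mathcal G$.*

*Proof.* Fix a unit vector $v$. Let $U=\langle v,Z\rangle$ and $\beta=P(\mathcal G^c)$. We have $\mathbb EU^4\le CL^4$, so Cauchy–Schwarz gives
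$$\operatorname{Var}_QU\ge\tfrac12\min_b\mathbb E\,1_{\mathcal G}(U-b)^2\ge\tfrac12(1-CL^2\sqrt\beta-2\beta)\ge\tfrac14$$
for small $\beta_0$. Second moments and tail probabilities under $Q$ are at most twice those under $P$. This proves (i).

For (ii), write $\mathbb E_{\mathcal G}$ for expectation conditional on $\mathcal G$. The density
$$\frac{1_{\mathcal G}}{P(\mathcal G)}\Big(1+\frac{\operatorname{sign}U-\mathbb E_{\mathcal G}\operatorname{sign}U}4\Big)$$
defines an adapted law. Under it, the mean of $U$ is at least
$$\tfrac14\mathbb E_{\mathcal G}|U|-\tfrac54|\mathbb E_{\mathcal G}U|\ge\tfrac14(\mathbb EU^4)^{-1/2}-3\sqrt\beta\ge2c_1$$
for suitable $\beta_0$ and $c_1$. The means of adapted laws thus form a convex set whose support function is at least $2c_1$ in every direction. It contains the ball of radius $c_1$. ∎

We now combine the three lemmas. The tuple $V$ below has a good sum but contains imaginary points. The tuple $V'$ is its real replacement.

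**Lemma 4 (Exchange).** *Let $Z_1,\dots,Z_n$ be independent with an isotropic $L$-sub-Gaussian law $P$, where $k\ge C$ and $n\ge k\log^2k$. Set*
$$N=\lfloor(n/k)^{1/3}\rfloor,\qquad q=\lceil32\log k\rceil,\qquad m=\lfloor k/(12q)\rfloor.$$
*Let $g$ satisfy $H\le cm\log N$, and fix $|\theta|\le c$ and $\Lambda\succeq0$. On an enlarged probability space there are $k$-tuples $V,V'$, whose entries have laws absolutely continuous with respect to $P$, such that:*

*(a) $\mathbb E|\sum_iV_i-k\theta|_\Lambda^2\le C\log^4k\,\operatorname{tr}\Lambda$;*

*(b) $\sum_ig(V_i)=\sum_ig(V_i')$;*

*(c) $\sum_iV_i'$ has mean $k\theta$ and covariance at most $CkI$;*

*(d) with probability at least $1-\delta/4$, the entries of $V'$ are samples with distinct indices;*

*(e) $m$ entries of $V'$ are selected by a state of an $m\times N$ absorber of samples. This state is uniform given the absorber, and no other entry of $V'$ comes from it.*

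*Proof.* Since $N\to\infty$ as $k\to\infty$, the set $\mathcal G$ of Lemma 2 has $P(\mathcal G^c)\le\beta_0$. Put $a=qm$ and $t=\lfloor k/2\rfloor-a\ge4a$. By Lemma 3, there is a law $Q$ adapted to $\mathcal G$ with mean $k\theta/(2t)$. Its covariance satisfies $t\Sigma_Q\succeq aI$.

If $k$ is odd, reserve one sample and put it in both tuples. Split the other samples into two halves. In each half form $q$ absorbers with independent uniform states, and keep the remaining samples as a reservoir. Extend each reservoir by infinitely many auxiliary samples from $P$.

*Cancellation.* Let $F_h$ be the vector sum of the $a$ initially selected entries in half $h\in\{1,2\}$. These entries are independent with law $P$. Use Lemma 1 to couple $F_h$ with $G_h\sim N(0,aI)$, independently for the two halves. Draw an independent $W\sim N(0,t\Sigma_Q-aI)$.

Both $-G_2+W$ and $-G_1-W$ have law $N(0,t\Sigma_Q)$. By Lemma 3(i), Lemma 1 applies to $Q$ after whitening, with a weight matrix of trace at most $2\operatorname{tr}\Lambda$. Use it to draw two *streams*, each with law $Q^{\otimes t}$:

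- Stream 1 is drawn conditionally on $-G_2+W$, and its centered sum is coupled to that vector.
- Stream 2 is drawn conditionally on $-G_1-W$, and its centered sum is coupled to that vector.

Let $V$ consist of the selected entries, both streams and the reserved sample, if any. The four Gaussian vectors sum to zero, so the triangle inequality gives (a). By construction, **stream $h$ is independent of the absorbers, states and reservoir of half $h$.**

*Absorption.* In half $h$, process the positions of stream $h$ in order. For each position, apply the step of Lemma 2 with each of the $q$ absorbers in turn.

We carry out swaps by rejection sampling from the unread part of the reservoir. If a swap has probability $\pi$, first toss a coin of bias $\pi$. On success, read samples until one is accepted, where the acceptance probability is the density in property 3 divided by $N$. This produces the required law and reads at most $N$ samples per step in expectation.

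Let $V'$ be the final tuple. Property 1 gives (b). Given the absorbers of one half, every step preserves the joint law $\mathrm{Unif}^{\otimes q}\otimes Q^{\otimes t}$ of its states and stream. This proves (e). It also shows that the final selection in each half has law $P^{\otimes a}\otimes Q^{\otimes t}$, which gives (c).

By the same invariance, just before a position is processed, its value $x\in\mathcal G$ and the $q$ absorber–state pairs are mutually independent. By property 4, the position is never swapped with probability at most $(15/16)^q\le k^{-2}$. So all imaginary points are replaced, except with probability at most $1/k$.

Finally, the absorbers use at most $kN$ samples, and the expected number of reservoir samples read is at most $kqN$. We have
$$kqN/n\le C(n/k)^{-2/3}\log k\le C(\log k)^{-1/3}.$$
By Markov's inequality, the probability of reading an auxiliary sample tends to zero as $k\to\infty$. This proves (d). ∎

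### 4.2 Proof of Theorem 1

*Claim: a fixed target near $\mu$ is matched to within $C\mathcal E(k,D)$.*

For bounded $k$, the first $k$ samples suffice by Markov's inequality. So assume $k$ is large. Take $\Sigma$ diagonal with decreasing entries, and replace $D$ by $\min(D,d)$. We apply Lemma 4 with
$$Z_i=\Sigma^{-1/2}(X_i-\mu),\quad\theta=\Sigma^{-1/2}(z-\mu),\quad\Lambda=\Sigma,\quad g(x)=(\lfloor kx_1\rfloor,\dots,\lfloor kx_D\rfloor).$$
An integer random variable with variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$. Hence $H\le CD\log k$. This is at most $cm\log N$ when the constant in the definition of $D$ is small enough.

By (b), each of the first $D$ coordinates of $\sum_iV_i-\sum_iV_i'$ has absolute value at most one. Using (a) on these coordinates and (c) on the others gives
$$\mathbb E\Big|\sum_iV_i'-k\theta\Big|_\Sigma^2\le C\log^4k\,\operatorname{tr}\Sigma+CkT(D).$$
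Markov's inequality and (d) complete the proof. ∎

*Proof of Corollary 1.* Split the sample into two halves with sums $F_1,F_2$, and put $k=\lfloor n/(3\log^2n)\rfloor$. With probability at least $1-\delta/2$, both sums satisfy
$$|\Sigma^{-1/2}F_h|/(2k)\le C\sqrt{nd}/k\le c.$$
Apply Theorem 1 to the first half with the independent target $F_2/(2k)$, and to the second half with target $F_1/(2k)$. Use failure probability $\delta/4$ for each. In both applications $D\ge d$. Give sign $+1$ to the selected samples and $-1$ to the others. The signed sum is twice the selected sum minus $F_1+F_2$, which obeys the stated bound. ∎

### 4.3 Proof of Theorem 2

*Claim: under (1), a fixed integer target $y$ near $k\mu$ is an exact $k$-subset sum.*

We run Lemma 4 on two independent halves of the sample, and let each half absorb the other's error.

Put $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Some possible value $y_1\in\mathbb Z^d$ of a sum of $k_1$ samples satisfies $|\Sigma^{-1/2}(y_1-k_1\mu)|^2\le k_1d$. Fix such a value and put $y_2=y-y_1$. The vectors $\theta_h=\Sigma^{-1/2}(y_h/k_h-\mu)$ are then small enough for Lemma 4.

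Whiten the samples, and let $g$ undo the whitening on their support. The entropy bound of Section 4.2 gives $H\le Cd\log(k+\operatorname{tr}\Sigma)$. So the hypotheses of Lemma 4 hold in both halves.

Consider an absorber in one half. By Parseval's identity,
$$\nu(d\xi)=(2\pi)^{-d}\,\mathbb E\big|\widehat{\sqrt p}(\xi)\big|^2d\xi$$
is a probability measure on the torus. For any integer vector $e$ independent of the absorber,
$$\mathbb E\big\|\sqrt{p(\cdot-e)}-\sqrt p\big\|_{\ell^2}^2=2\,\mathbb E\int(1-\cos\langle\xi,e\rangle)\,\nu(d\xi). \tag{8}$$
Take $e$ to be the difference of two independent samples. Lemma 2(i) and (1) give
$$\int\min\{1,\|\xi\|_*^2\}\,d\nu\le\iota:=\frac{2H}{\kappa m}.$$

Represent each $\xi$ by a vector attaining the minimum in (1), and define the deterministic matrix
$$\Lambda=\int_{\|\xi\|_*\le1}\Sigma^{1/2}\xi\xi^\top\Sigma^{1/2}\,\nu(d\xi).$$
Its trace is at most $\iota$. Let $\tau$ be a uniform state, and let $e$ be independent of both the absorber and $\tau$. Then (8) gives
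$$\Pr\{p(A(\tau)-e)=0\}\le\mathbb E\big\|\sqrt{p(\cdot-e)}-\sqrt p\big\|_{\ell^2}^2\le\mathbb E|\Sigma^{-1/2}e|_\Lambda^2+4\iota. \tag{9}$$

Now run Lemma 4 independently in the two halves. Half $h$ uses $k_h$, $\theta_h$ and the matrix $\Lambda$ of the *other* half. Its final sum in the original coordinates is $y_h+e_h$, with $e_h\in\mathbb Z^d$.

The error $e_2$ is independent of the whole construction in half 1. Apply (9) to the absorber in Lemma 4(e), and bound $e_2$ by Lemma 4(a) and (b). We can change that absorber's state so that its value changes by $-e_2$, except with probability at most
$$C\iota\log^4k\le\frac{Cd\log^5k\,\log(k+\operatorname{tr}\Sigma)}{\kappa k}\le\frac\delta4.$$
In the same way, half 2 can absorb $-e_1$. The resulting total is
$$(y_1+e_1-e_2)+(y_2+e_2-e_1)=y.$$
A union bound with Lemma 4(d) completes the proof. ∎

### 4.4 Proof of Theorem 3

We first show that deletions cannot remove all good subsets.

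**Lemma 5 (Deletions).** *Let $X_1,\dots,X_n$ be independent with an $L$-sub-Gaussian law $P$. Let $n\ge k^4$, $\psi\le c$ and $D=\lfloor ck\log n/\log^2k\rfloor$. With probability at least $1-\delta$, every set of at least $(1-\psi)n$ samples contains a $k$-subset with $|\mu^S-\mu|\le C\mathcal E(k,D)$.*

*Proof.* With probability at least $1-\delta$, three quarters of the samples lie within $C\sqrt{\operatorname{tr}\Sigma}$ of $\mu$. This settles bounded $k$, so assume $k$ is large.

Let the adversary keep a set that violates the conclusion if one exists, and keep everything otherwise. Let $b_i$ indicate that $X_i$ is kept. After a uniform random permutation, the pairs $U_i=(X_i,b_i)$ are exchangeable and the $X_i$ are still independent. Consequently,
$$I(X_{l+1};U_{\le l})\le\frac{I(X_{>l};U_{\le l})}{n-l}\le\frac{l\log2}{n-l}.$$
Moreover, $h_l=H(b_{l+1}\mid X_{l+1},U_{\le l})$ is nonincreasing in $l$ and lies in $[0,\log2]$.

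Fix a small constant $\eta$, and put $M=\lfloor\eta n^{1/3}\rfloor$ and $R=\lceil M/\eta\rceil$. There is $j\le(R-1)M$ with $h_j-h_{j+M}\le1/R$. Define
$$w(x)=\Pr\{b_{j+1}=1\mid X_{j+1}=x,\,U_{\le j}\}.$$
Compare the true law of $U_{\le j+M}$ with a reference law that has the same marginal on $U_{\le j}$. Under the reference law, the next $M$ pairs are conditionally independent, with $X\sim P$ and $b\sim\mathrm{Bernoulli}(w(X))$. By the chain rule and exchangeability, the relative entropy is
$$\sum_{l=j}^{j+M-1}\big[I(X_{l+1};U_{\le l})+h_j-h_l\big]\le\frac{2RM^2}n+\frac MR\le2\eta.$$
By Pinsker's inequality, the two laws are within $\sqrt\eta$ in total variation.

Work under the reference law, and let $\beta=\int(1-w)\,dP$. Then $\mathbb E\beta\le\psi+\sqrt\eta$. Fix a small constant $\beta_1$, and take $\psi$ and $\eta$ small enough. By Markov's inequality, with probability at least $1-\delta/2$ we have $\beta\le\beta_1$ and at least $M/2$ of these $M$ samples are kept.

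Given $U_{\le j}$ and their positions, the kept samples are independent with law $P'=wP/(1-\beta)$. Apply Lemma 3(i) after whitening, with $\mathcal G=\{w\ge1/2\}$. It shows that $P'$ is $L'$-sub-Gaussian, with covariance between $\Sigma/4$ and $2\Sigma$. By Cauchy–Schwarz, its mean $\mu'$ satisfies $|\Sigma^{-1/2}(\mu'-\mu)|\le2\sqrt{\beta_1}$.

Since $n\ge k^4$, we have $M/2\ge k\log^2k$ and $\log(M/(2k))\ge c\log n$. Theorem 1 for $P'$, with target $\mu$ and failure probability $\delta/4$, yields a good subset among the kept samples. A violating set therefore exists with probability at most $3\delta/4+\sqrt\eta\le\delta$. ∎

**Part (a): the error of Algorithm 1.** Let
$$\Delta=\max_{|J|=n-2f}\Big|\frac1{|J|}\sum_{i\in J}X_i-\mu\Big|,$$
computed on the clean sample. In any direction, the corrupted order statistic of rank $i$ lies between the clean ones of ranks $i-f$ and $i+f$, for $f<i\le n-f$. Hence $|t(v)-\langle v,\mu\rangle|\le\Delta$ for every unit $v$, and so $|\hat\mu-\mu|\le2\Delta$.

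For a fixed set $J$ of size $s$, the inequality of Hsu et al. (2012) gives
$$\Pr\Big\{\Big|\sum_{i\in J}(X_i-\mu)\Big|>L\sqrt s\big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\lambda_1x}\big)\Big\}\le e^{-x}.$$
If $\psi\le1/4$, apply it to the full sample and to all sets of size $2f$. Otherwise apply it to all sets of size $n-2f$. A union bound with $\binom ns\le(en/s)^s$ shows that, with probability at least $1-\delta/2$,
$$\Delta\le C\omega(\psi)\sqrt{\lambda_1}+C\sqrt{\frac{\operatorname{tr}\Sigma}{(1-2\psi)n}}.$$
The last term is at most $C\sqrt{\operatorname{tr}\Sigma}/k$.

For every uncorrupted $k$-subset $S^*$, the optimality of $S$ gives
$$|\mu^S-\mu|\le2|\hat\mu-\mu|+|\mu^{S^*}-\mu|.$$
For $\psi\le c$, Lemma 5 with failure probability $\delta/2$ supplies a suitable $S^*$.

For $\psi>c$, draw $S^*$ uniformly from the uncorrupted samples, whose mean is within $\Delta$ of $\mu$. With probability at least $1-\delta/2$ we have $\sum_i|X_i-\mu|^2\le Cn\operatorname{tr}\Sigma$. On this event, some outcome of the draw satisfies
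$$|\mu^{S^*}-\mu|\le\Delta+C\sqrt{\operatorname{tr}\Sigma/k}\le\Delta+C\sqrt{\lambda_1}+C\sqrt{T(k)/k}.$$
In this range $\omega(\psi)\ge c$, which proves (a).

**Part (b): the lower bound.** It suffices to force each of the three terms separately.

*The lattice term.* Let $\pi=(\lfloor k/2\rfloor+\frac12)/k\in[\frac12,\frac58]$. Take independent $\mathrm{Bernoulli}(\pi)$ coordinates in the eigenbasis of $\Sigma$, scaled to have variances $\lambda_j$. This law is $2$-sub-Gaussian. Since $k\pi$ is a half-integer, every $k$-subset errs by at least $\sqrt{\lambda_j}/k$ in coordinate $j$.

*The tail term.* Take $P=N(0,\Sigma)$ and $D'=\lceil32k\log n\rceil$, and assume $D'<d$. Put $a_j=\min(\lambda_j,\lambda_{D'})$ and $b=\sum_ja_j$, so that $b\ge\max\{D'\lambda_{D'},T(D')\}$. For fixed $S$, we have $k|\mu^S|^2\ge\sum_ja_jG_j^2$ with independent standard Gaussians $G_j$. By Lemma 1 of Laurent and Massart (2000),
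$$\Pr\Big\{\sum_ja_jG_j^2\le\frac b2\Big\}\le\exp\Big(-\frac{b^2}{16\sum_ja_j^2}\Big)\le e^{-D'/16}\le n^{-2k}.$$
So with probability at least $1-n^{-k}$, every $k$-subset has $|\mu^S|^2\ge T(D')/(2k)$.

*The corruption term.* We specify the first coordinate and scale it to have variance $\lambda_1$. The other coordinates are independent Gaussians with variances $\lambda_j$.

Let $\eta=\psi/100$ and $a=\sqrt{\log(1/\eta)}$. Let $W$ equal $a$ with probability $\eta$, and be a uniform sign otherwise. The laws of $W$ and $-W$ have equal variance of order one, an absolutely bounded sub-Gaussian constant, and means $\pm\eta a$. Changing each $a$ to $-a$ turns a sample of the first law into a sample of the second. By Markov's inequality, this exceeds the corruption budget with probability at most $0.01$. Under one of the two laws, any rule therefore has error at least of order $\psi\sqrt{\lambda_1\log(1/\psi)}$ with probability at least $0.49$.

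This suffices unless $\gamma=1-2\psi$ is below a small absolute constant. In that case put $\psi'=\psi-5\sqrt\gamma$. Choose $a$ so that $N(a,1)$ and $N(-a,1)$ are at total variation distance $2\psi'$. Then $a$ is of order $\sqrt{\log(1/\gamma)}$. Either law can be turned into their equal mixture by changing each sample with probability $\psi'$. Since $\gamma n\ge1$, Chebyshev's inequality shows that this exceeds the budget with probability at most $0.01$. Under one of the two laws, the error is thus at least $a\sqrt{\lambda_1}$ with probability at least $0.49$. ∎
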